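# A Lévy–Khintchine formula for risk sharing without convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monetary risk measures $(\rho_\gamma)$ form a semigroup if $\rho_\gamma\square\rho_{\gamma'}=\rho_{\gamma+\gamma'}$, so that risk tolerances add when agents share risk. We determine all lower semicontinuous semigroups that accept the zero position and are tame, meaning that near-optimal sharing among arbitrarily many agents needs only bounded gross exposure. No convexity is assumed. Each such semigroup is generated by a subadditive risk measure and a jointly convex function of a random variable and a Lévy measure. Apart from a piece that one agent keeps, a quota share and a single lottery come arbitrarily close to the optimum. Tameness cannot be dropped, but it is automatic for law-invariant families that are risk averse or that ignore a fixed fraction of the best outcomes. Limits of markets of small law-invariant agents with bounded gross exposure have the same representation, provided that they are lower semicontinuous. As an application, an average of tail quantiles belongs to a tame law-invariant semigroup if and only if its weighting measure is unimodal.

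**Key words:** inf-convolution, risk measure, Borch's theorem, infinite divisibility, Value-at-Risk

**JEL Classification:** C61, D81, G22

**Mathematics Subject Classification (2020):** Primary 91G70, 91B05; Secondary 60E07, 60G09

## 1 Introduction

Insurers, reinsurers and the entities of a financial group exchange risk to reduce the capital that they need. The analysis of these exchanges becomes simple when each agent is described by one number, her risk tolerance, and a group behaves like one agent whose tolerance is the sum of those of its members. For a regulator, the same property says that a capital rule gives no incentive either to merge or to split.

For expected utility, this kind of aggregation goes back to Borch (1962) and Wilson (1968). Barrieu and El Karoui (2005) asked how far it extends beyond the exponential criterion. They showed that it holds for the dilations of any convex risk measure, with a quota share as the optimal contract. Embrechts, Liu and Wang (2018) found non-convex families with the same property, built on Value-at-Risk. There the agents divide the tail *event* rather than the amount of the loss; see also Weber (2018) and Liu *et al.* (2022).

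Each mechanism has its own literature. Risk aversion leads to comonotone contracts (Landsberger and Meilijson (1994), Jouini, Schachermayer and Touzi (2008), Filipović and Svindland (2008)), and risk seeking leads to lotteries (Lauzier *et al.* (2024)). Ghossoub, Ren and Wang (2025) study markets containing agents of both kinds. The same authors (2026) obtain convex Pareto frontiers by averaging when distortions are concave, and by randomization when they are convex. In these results the shape of the preferences is an assumption. To our knowledge, the risk measures for which tolerances add have not been classified.

We classify them under lower semicontinuity, acceptance of the zero position and a bound on gross exposure. Apart from a subadditive factor, the two known mechanisms generate all examples, much as drift and jumps generate the Lévy processes of finite variation. Convexity appears as a conclusion, in a pair of variables: the loss that is shared proportionally and the intensity of the claims that are allotted by lottery.

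The closest antecedent is the theorem of Rådström (1960) that one-parameter semigroups of compact sets are, up to translations, the dilations of a convex set. Related convexification by aggregation appears in Aumann (1966) and, for risk measures, in Melnikov (2025). Value-at-Risk shows that Rådström's conclusion fails for acceptance sets. Our proof uses the structure of processes with exchangeable increments, due to Kallenberg (1973), and rearrangements in the spirit of Mao and Wang (2015).

Section 2 recalls the two basic examples. Section 3 states the representation theorem, and Section 4 proves it. Section 5 treats optimal design with different access to markets, and limits of markets of small heterogeneous agents. Section 6 examines the bound on gross exposure and settles the case of averages of tail quantiles. Section 7 concludes.

## 2 Two toy models

### 2.1 Framework

Let $\mathcal X=L^\infty(\Omega,\mathcal F,\mathbb P)$. Positive values are *losses*, which reverses the sign convention of Barrieu and El Karoui (2005). Agent A faces $X\in\mathcal X$ and pays agent B to take over $F$. With monetary risk measures $\rho_A$ and $\rho_B$, the lowest premium that B accepts is $\rho_B(F)-\rho_B(0)$. Up to a constant, A therefore solves

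$$\rho_A\square\rho_B(X)=\inf_{F\in\mathcal X}\{\rho_A(X-F)+\rho_B(F)\}.$$

### 2.2 Quota shares and lotteries

Put $\gamma=\gamma_A+\gamma_B$ and $\lambda=\gamma_B/\gamma$. If $\rho$ is convex and $\rho_t(X)=t\rho(X/t)$, then $\rho_{\gamma_A}\square\rho_{\gamma_B}=\rho_\gamma$ and $F=\lambda X$ is optimal (Barrieu and El Karoui (2005), Theorem 3.9).

Next define

$$\mathrm{VaR}_u(X)=\inf\{x:\mathbb P(X>x)\le u\},\qquad \mathrm{RVaR}_{u,\beta}=\frac1\beta\int_u^{u+\beta}\mathrm{VaR}_v\,dv,$$

with $\mathrm{RVaR}_{u,0}=\mathrm{VaR}_u$ and $\mathrm{ES}_\beta=\mathrm{RVaR}_{0,\beta}$. Embrechts, Liu and Wang (2018) proved that

$$\mathrm{RVaR}_{u,\beta}\,\square\,\mathrm{RVaR}_{u',\beta'}=\mathrm{RVaR}_{u+u',\beta\vee\beta'}\qquad\text{if }u+u'+\beta\vee\beta'<1. \tag{1}$$

For two Value-at-Risk agents with $\gamma<1$, let $Y=X\wedge\mathrm{VaR}_\gamma(X)$ and $S=X-Y$. Take an event $G$ of probability $\lambda$, independent of $X$. Then

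$$F=\lambda Y+\mathbf 1_G\,S \tag{2}$$

is optimal. Indeed, $F$ exceeds $\lambda\mathrm{VaR}_\gamma(X)$ with probability at most $\gamma_B$, and the corresponding statement holds for $X-F$. The quota share is the case $S=0$ of (2).

## 3 Semigroups of risk measures

### 3.1 Definitions

Contracts may be randomized. We assume that every random element of a Polish space, defined on $\Omega$, admits an independent uniform variable. Any joint law can then be realized with its first coordinate a prescribed random element of the right law (the transfer theorem; Kallenberg (2002), Theorem 6.10). We use this freely. The notation $(\tau_k)$ always stands for independent uniform variables on $[0,1]$, independent of the other variables in use.

Fix a random element $\Theta$ of a Polish space $\mathbb T$. It represents the state of the economy.

**Definition 3.1** *A* risk measure *is a non-decreasing map $\rho:\mathcal X\to\mathbb R$ such that $\rho(X+m)=\rho(X)+m$ for $m\in\mathbb R$, and $\rho(X)$ depends only on the law of $(\Theta,X)$. It is* regular *if $\rho(X)\le\liminf\rho(X_n)$ whenever $(X_n)$ is uniformly bounded and $(\Theta,X_n)\to(\Theta,X)$ in law.*

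**Remark:** *i)* Constant $\Theta$ gives the *law-invariant case*. Regularity is then the Fatou property. Inf-convolutions have the same value on every atomless space, by approximation with simple variables (see Liu, Wang and Wei (2020)).

*ii)* A convex risk measure with the Fatou property on a standard probability space need not be law invariant to be covered. Take the original state as $\Theta$ and use the extension $\rho(\mathbb E[X|\Theta])$, which is regular by its dual representation. Value-at-Risk under any belief with a $\Theta$-measurable density is also regular.

Let $I$ be an interval $(0,\Gamma)$ or $(0,\Gamma]$, possibly $(0,\infty)$. Throughout, families $(\rho_\gamma)_{\gamma\in I}$ satisfy $\rho_\gamma(0)\le0$.

**Definition 3.2** *The family is a* semigroup *if $\rho_s\square\rho_t=\rho_{s+t}$ whenever $s,t,s+t\in I$. A semigroup is* tame *if, for all $\gamma\in I$, $X\in\mathcal X$ and $\varepsilon>0$, there is a constant $C$ such that for infinitely many $n$ one can find shares satisfying*

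$$\sum_{i=1}^nX_{n,i}=X,\qquad \sum_{i=1}^n\rho_{\gamma/n}(X_{n,i})\le\rho_\gamma(X)+\varepsilon,\qquad\sum_{i=1}^n|X_{n,i}|\le C. \tag{3}$$

Only the last condition in (3) is a restriction. It says that gross exposure need not explode as a group is subdivided. In any semigroup, $\rho_\gamma$ is non-increasing in $\gamma$, and

$$\rho_t\Big(\sum_iX_i\Big)\le\sum_i\rho_{t_i}(X_i)\qquad\text{if }\sum_it_i\le t\in I. \tag{4}$$

### 3.2 Claims and generators

A *claim list* is a sequence $J=(J_k)_{k\ge1}$ of random variables with $\sum_k|J_k|\in\mathcal X$. Its total and its *intensity*, or Lévy measure, are

$$S(J)=\sum_kJ_k,\qquad \nu_J(D)=\sum_k\mathbb P\big((\Theta,J_k)\in D\big),\quad D\subset\mathbb T\times(\mathbb R\setminus\{0\}).$$

Three operations will be used.

- Merging two lists adds their intensities.
- Multiplying a list by $\mathbf 1_G$, with $G$ independent of $(\Theta,J)$, multiplies its intensity by $\mathbb P(G)$.
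- If $\nu_J=\nu_1+\nu_2$, the list *splits* into two lists with intensities $\nu_1$ and $\nu_2$. Put $J_k$ in the second list exactly when $\tau_k\le(d\nu_2/d\nu_J)(\Theta,J_k)$.

In particular, the intensities form a convex cone $\mathcal N$.

**Definition 3.3** *A* generator *is a convex function $\Psi:\mathcal X\times\mathcal N\to\mathbb R\cup\{+\infty\}$ such that $\Psi(0,0)\le0$ and each $\Psi(\cdot,\nu)$ is either a risk measure or identically $+\infty$. We write*

$$\Lambda^\Psi_\gamma(X)=\inf\{\gamma\Psi(Y/\gamma,\nu_J/\gamma):X=Y+S(J)\}.$$

**Example 3.4** *i)* Let $\rho$ be a convex risk measure with $\rho(0)\le0$. Set $\Psi(Y,0)=\rho(Y)$, and $\Psi=+\infty$ for $\nu\ne0$. This gives the dilated family.

*ii)* Set $\Psi(Y,\nu)=\operatorname{ess\,sup}Y$ if $\nu$ has mass at most one, and $+\infty$ otherwise. Then $\Lambda^\Psi_\gamma=\mathrm{VaR}_\gamma$ for $\gamma<1$. Replacing the essential supremum by $\mathrm{ES}_\beta$ gives $\mathrm{RVaR}_{\gamma,\beta}$ for $\gamma<1-\beta$.

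*iii)* In *ii)*, keep the essential supremum and use the constraint $\int(x^+)^a\,d\nu\le1$, where $0<a\le1$. Since $(x^+)^a$ is subadditive, $\Lambda_\gamma^\Psi(X)=\inf\{m:\mathbb E[((X-m)^+)^a]\le\gamma\}$. This family has the stable scaling $\Lambda_\gamma^\Psi(X)=\gamma^{1/a}\Lambda_1^\Psi(\gamma^{-1/a}X)$.

### 3.3 Main result

**Theorem 3.5** *Let $(\rho_\gamma)_{\gamma\in I}$ be regular risk measures with $\rho_\gamma(0)\le0$. The following are equivalent.*

*a) The family is a tame semigroup.*

*b) There are a generator $\Psi$ and a subadditive risk measure $\rho_0$ with $\rho_0(0)=0$ such that, for all $\gamma$ and $X$,*

$$\rho_\gamma(X)=\inf_{X=W+Y+S(J)}\Big\{\rho_0(W)+\gamma\,\Psi\Big(\frac Y\gamma,\frac{\nu_J}\gamma\Big)\Big\}. \tag{5}$$

*c) The family is a semigroup, and for all $\gamma$, $X$ and $\varepsilon>0$ there is a decomposition $X=W+Y+S$ in $\mathcal X$ with the following property. Let $\lambda_1,\dots,\lambda_n>0$ sum to one, and let $(G_i)$ be a partition independent of $(\Theta,W,Y,S)$ with $\mathbb P(G_i)=\lambda_i$. Then the shares*

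$$X_i=\lambda_iY+\mathbf 1_{G_i}S+\mathbf 1_{\{i=1\}}W \tag{6}$$

*satisfy $\sum_i\rho_{\lambda_i\gamma}(X_i)\le\rho_\gamma(X)+\varepsilon$.*

*In b) one can take $\rho_0=\lim_{t\downarrow0}\rho_t$ and*

$$\Psi(Y,\nu)=\sup\Big\{\frac1t\,\rho_t\big(tY+S(J)\big):t\in I,\ \nu_J=t\nu\Big\}. \tag{7}$$

The decomposition in *c)* depends neither on the number of agents nor on how the tolerance is distributed among them.

**Proof of b) ⇒ c) ⇒ a):**
Assume *b)*. Adding two decompositions and merging their lists gives $\rho_{s+t}\le\rho_s\square\rho_t$, because $\rho_0$ is subadditive and $\Psi$ is convex.

Take an $\varepsilon$-minimizer in (5) and put $S=S(J)$. Only joint laws with $\Theta$ matter, so we may suppose that $(G_i)$ is independent of $(\Theta,W,Y,J)$. The list $\mathbf 1_{G_i}J$ has intensity $\lambda_i\nu_J$. By (5),

$$\rho_{\lambda_i\gamma}(X_i)\le\mathbf 1_{\{i=1\}}\rho_0(W)+\lambda_i\gamma\Psi(Y/\gamma,\nu_J/\gamma).$$

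Summing gives the inequality in *c)*, and also $\rho_s\square\rho_t\le\rho_{s+t}$. Finally, *c)* implies *a)* because $\sum_i|X_i|\le|W|+|Y|+|S|$. $\square$

**Remark 3.6** If $\rho_0$ is positively homogeneous, $W$ can be omitted. Indeed, $\Psi'(\cdot,\nu)=\rho_0\square\Psi(\cdot,\nu)$ is then a generator and $\rho_\gamma=\Lambda_\gamma^{\Psi'}$. It never equals $-\infty$, since $\gamma\Psi'(Y/\gamma,\nu_J/\gamma)\ge\rho_\gamma(Y+S(J))$. This covers positively homogeneous families, and families that tend to the essential supremum as $\gamma\downarrow0$. In general $\rho_0$ accounts for idempotents such as $\min(\operatorname{ess\,sup}X,\mathbb EX+1)$; compare Wang (2016).

## 4 Proof of the representation

We share a risk among many agents and identify what a random coalition holds in the limit. We then show that the resulting cost bound depends on the claims only through their intensity.

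### 4.1 Random coalitions

An array of shares $X_{n,i}\in\mathcal X$ and costs $c_{n,i}\in\mathbb R$, $i\le n$, is *diffuse* if, for some constant $C$,

$$\sum_i|X_{n,i}|\le C,\qquad\sum_i|c_{n,i}|\le C,\qquad\max_i\big(\mathbb E|X_{n,i}|+|c_{n,i}|\big)\to0.$$

An array with the first two properties becomes diffuse after *trimming*. Given $k_n\to\infty$, let $K_n$ consist of the $k_n$ indices with the largest values of $\mathbb E|X_{n,i}|+|c_{n,i}|$, and replace their shares and costs by zero. The remaining values are at most $2C/k_n$.

For a diffuse array, let $Z_n=\sum_iX_{n,i}$. Let $J^n$ list the shares in row $n$ by decreasing absolute value, with ties broken by index and zeros appended. Then $|J^n_k|\le C/k$. By tightness, along a subsequence,

$$(\Theta,Z_n,J^n)\to(\Theta,Z,J)\ \text{ in law},\qquad\sum_ic_{n,i}\to c.$$

Here sequences carry the product topology, and $\sum_k|J_k|\le C$. With $Y=Z-S(J)$, we call $(Y,J,c)$ the *limit* of the array along this subsequence.

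For any $Y\in\mathcal X$, claim list $J$ and $t\in(0,1]$, define

$$L_t(Y,J)=tY+\sum_kJ_k\mathbf 1_{\{\tau_k\le t\}}.$$

The first half of the next proof is a bounded-variation case of the convergence theory of Kallenberg (1973).

**Lemma 4.1** *Let a diffuse array have limit $(Y,J,c)$. On an auxiliary probability space, let $H_n$ contain each $i\le n$ independently with probability $t$. For a fixed set $H$, denote by $\mu_n(H)$ the law of $(\Theta,\sum_{i\in H}X_{n,i})$. Then, in probability, $\sum_{i\in H_n}c_{n,i}\to tc$ and $\mu_n(H_n)$ converges weakly to the law of $(\Theta,L_t(Y,J))$.*

**Proof:**
The sum of the costs has variance at most $C\max_i|c_{n,i}|\to0$, which proves the first assertion.

Let $e_k$ indicate that the index of rank $k$ lies in $H_n$, and use fresh Bernoulli variables for $k>n$. Given the shares and $\Theta$, the $e_k$ are independent with mean $t$. We have

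$$\sum_{i\in H_n}X_{n,i}=tZ_n+\sum_k(e_k-t)J^n_k.$$

The sum of the terms with $k>K$ has second moment at most $C^2/K$, uniformly in $n$. Hence the average of $\mu_n(H_n)$ over $H_n$ converges to the joint law of $\Theta$ and

$$tZ+\sum_k(\mathbf 1_{\{\tau_k\le t\}}-t)J_k=L_t(Y,J).$$

Let $f$ be bounded and 1-Lipschitz. Adding or removing $i$ changes $\int f\,d\mu_n(H)$ by at most $\mathbb E|X_{n,i}|$. By the Efron–Stein inequality, $\int f\,d\mu_n(H_n)$ has variance at most $\sum_i(\mathbb E|X_{n,i}|)^2\to0$. Countably many such $f$ determine weak convergence. $\square$

### 4.2 Changing the dependence between claims

We start with a classical rearrangement bound; compare Coffman and Yannakakis (1984).

**Lemma 4.2** *Let $V_1,\dots,V_m$ each take values in an interval of length $\ell$, and let $\zeta$ be a random element of a Polish space. There are $V_j'$ such that $(\zeta,V_j')$ has the law of $(\zeta,V_j)$ and*

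$$\Big|\sum_jV_j'-\sum_j\mathbb E[V_j|\zeta]\Big|\le\ell.$$

**Proof:**
Given $\zeta$, couple $V'_{j+1}$ counter-monotonically with $V_1'+\dots+V_j'$, using conditional quantiles. The sum of a non-decreasing and a non-increasing function, each of oscillation at most $\ell$, has oscillation at most $\ell$. By induction, every partial sum has conditional oscillation at most $\ell$. It is therefore within $\ell$ of its conditional mean. $\square$

**Proposition 4.3** *Let $Y\in\mathcal X$ and $\lambda>0$, and let $J,J'$ be claim lists with $\nu_{J'}=\lambda\nu_J$. For each integer $m\ge\lambda$ there are $V_{m,1},\dots,V_{m,m}$ such that:*

*i) each $(\Theta,V_{m,j})$ has the law of $(\Theta,L_{\lambda/m}(Y,J))$;*

*ii) the sums $\sum_jV_{m,j}$ are uniformly bounded and converge in probability to $T=\lambda Y+S(J')$.*

Nothing is assumed about the dependence among the claims of $J'$, or between these claims and $Y$.

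**Proof:**
Choose $C$ with $|Y|+\sum_k|J_k|\le C$.

*Step 1: A first-order expansion.* Let $\mathcal L$ be the set of Borel functions $f(\theta,x)$ that are 1-Lipschitz in $x$ and vanish at $x=0$. We claim that, uniformly over $f\in\mathcal L$,

$$\mathbb Ef(\Theta,L_t(Y,J))=\mathbb Ef(\Theta,tY)+t\int f\,d\nu_J+o(t),\qquad t\downarrow0. \tag{8}$$

Suppress $\Theta$, and note that $|f(a+b)-f(a)-f(b)|\le2\min(|a|,|b|)$. Let $e_k=\mathbf 1_{\{\tau_k\le t\}}$ and $N=\sum_{k\le K}e_k$. Remove the terms with $k>K$, then separate $tY$, and then separate the remaining claims. This gives

$$\Big|f(L_t)-f(tY)-\sum_ke_kf(J_k)\Big|\le2\sum_{k>K}e_k|J_k|+2tC\mathbf 1_{\{N\ge1\}}+2C\mathbf 1_{\{N\ge2\}}.$$

The expectation of the right side is at most $2t\sum_{k>K}\mathbb E|J_k|+2C(K+K^2)t^2$. Divide by $t$, let $t\downarrow0$ and then let $K\to\infty$ to obtain (8).

*Step 2: Approximation in mean.* Cut $T$ into the pieces

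$$T_j=\frac\lambda mY+\sum_kJ_k'\mathbf 1_{\{(j-1)/m<\tau_k\le j/m\}},\qquad j=1,\dots,m.$$

Jointly with $\Theta$, each has the law of $L_{1/m}(\lambda Y,J')$. The main terms in (8) are the same for this variable and for $L_{\lambda/m}(Y,J)$.

Let $\Phi_\theta$ and $\Phi_\theta'$ be the conditional distribution functions of these two variables given $\Theta=\theta$. Taking $f(\theta,x)=\int_0^x\operatorname{sign}(\Phi_\theta-\Phi_\theta')(y)\,dy$ in (8) yields

$$\mathbb E\int|\Phi_\Theta-\Phi'_\Theta|\,dx=o(1/m).$$

Conditional quantile coupling now provides $V_j$ satisfying *i)* with $\mathbb E|V_j-T_j|=o(1/m)$, uniformly in $j$. Thus $\Delta=|\sum_jV_j-T|$ satisfies $\mathbb E\Delta\to0$.

*Step 3: A uniform bound.* Put $M=\lambda C+\|T\|_\infty+1$. Since $\mathbb E[|V_j|\,|\Theta]\le\lambda C/m$, we have $\mathbb E[\Delta|\Theta]\le M$. By Markov's inequality and randomization, there is an event $A\supset\{\Delta>M\}$ with $\mathbb P(A|\Theta)=\mathbb E[\Delta|\Theta]/M$. Then $\mathbb P(A)\to0$, and $\mathbb E[\Delta|\Theta,\mathbf 1_A]\le M$ on $A$.

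Apply Lemma 4.2 with $\zeta=(\Theta,\mathbf 1_A)$. Set $V_{m,j}=V_j'$ on $A$ and $V_{m,j}=V_j$ elsewhere. This preserves *i)*. The new sum is bounded by $\|T\|_\infty+M+2C$ and differs from the old one only on $A$. $\square$

### 4.3 Proof of a) ⇒ b) in Theorem 3.5

*Step 1: The generator.* The increasing limit $\rho_0=\lim_{t\downarrow0}\rho_t$ is bounded above by the essential supremum, so it is a risk measure. By (4) it is subadditive. Together with $\rho_0(0)\le0$, this gives $\rho_0(0)=0$.

Define $\Psi$ by (7). Monotonicity, translation invariance and $\Psi(0,0)\le0$ are inherited from the $\rho_t$. By transfer, $\Psi(Y,\nu)$ depends on $Y$ only through the law of $(\Theta,Y)$.

To prove convexity, let $(Y,\nu)=\lambda_1(Y_1,\nu_1)+\lambda_2(Y_2,\nu_2)$ with positive weights summing to one. Split any list $J$ of intensity $t\nu$ into lists $J^l$ of intensities $\lambda_lt\nu_l$. By (4),

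$$\rho_t(tY+S(J))\le\sum_{l=1}^2\rho_{\lambda_lt}\big(\lambda_ltY_l+S(J^l)\big)\le t\sum_{l=1}^2\lambda_l\Psi(Y_l,\nu_l).$$

*Step 2: The inequality $\le$ in (5).* Let $X=W+Y+S(J)$, and take an independent event $G$ of probability $\lambda\in(0,1)$. By (4) and (7),

$$\rho_\gamma\big(W+\lambda Y+\mathbf 1_GS(J)\big)\le\rho_{(1-\lambda)\gamma}(W)+\lambda\gamma\Psi(Y/\gamma,\nu_J/\gamma).$$

Let $\lambda\uparrow1$ and use regularity.

*Step 3: A candidate decomposition.* Take shares as in (3) and put $c_{n,i}=\rho_{\gamma/n}(X_{n,i})$. By (4), the costs over any set of indices sum to at least $\rho_\gamma(0)-C$. The total cost is bounded above, so $\sum_i|c_{n,i}|$ is bounded.

Trim with $k_n=\lceil n^{2/3}\rceil$, and let $W_n$ be the sum of the removed shares. Pass to a subsequence along which the trimmed array has a limit $(Y,J,c)$, jointly with $W_n\to W$ in law, and the sum of the removed costs tends to some $c_0$. By transfer we may arrange that

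$$X=W+Y+S(J),\qquad c_0+c\le\rho_\gamma(X)+\varepsilon.$$

The removed agents have total tolerance $k_n\gamma/n\to0$. Hence (4) and regularity give $\rho_t(W)\le c_0$ for every $t\in I$. Thus $\rho_0(W)\le c_0$.

*Step 4: Its cost.* Fix $t\in(0,1]$ and take $H_n$ as in Lemma 4.1. The size of $H_n\setminus K_n$ has mean $tn-tk_n$ and variance at most $n$. It is therefore at most $tn$ with probability tending to one. Choose deterministic sets for which this bound eventually holds and both convergences of Lemma 4.1 hold. Then (4) and regularity give

$$\rho_{t\gamma}(L_t(Y,J))\le tc.$$

Now let $\lambda\gamma\in I$ and $\nu_{J'}=\lambda\nu_J$. The variables of Proposition 4.3 satisfy

$$\rho_{\lambda\gamma}\Big(\sum_jV_{m,j}\Big)\le m\,\rho_{\lambda\gamma/m}\big(L_{\lambda/m}(Y,J)\big)\le\lambda c.$$

By regularity, $\rho_{\lambda\gamma}(\lambda Y+S(J'))\le\lambda c$. In view of (7), this says that $\gamma\Psi(Y/\gamma,\nu_J/\gamma)\le c$. The right side of (5) is thus at most $c_0+c\le\rho_\gamma(X)+\varepsilon$. $\square$

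**Remark:** If $C$ in (3) can be chosen independently of $\varepsilon$, take $\varepsilon=\varepsilon_n\to0$ in Step 3. The infimum in (5) is then attained, and (6) is exactly optimal.

## 5 Optimal design problem

### 5.1 Borch's theorem with different access to markets

Let A and B have access to non-empty sets of terminal gains $\mathcal V_A,\mathcal V_B\subset\mathcal X$. The design problem becomes

$$\inf_{F\in\mathcal X,\ \xi_A\in\mathcal V_A,\ \xi_B\in\mathcal V_B}\{\rho_{\gamma_A}(X-F-\xi_A)+\rho_{\gamma_B}(F-\xi_B)\}. \tag{9}$$

The following is the non-convex counterpart of Theorem 4.2 of Barrieu and El Karoui (2005), and uses their reduction to a global hedging problem.

**Corollary 5.1** *Let $(\rho_\gamma)$ be a tame regular semigroup, $\gamma=\gamma_A+\gamma_B\in I$ and $\lambda=\gamma_B/\gamma$. Suppose that $(\eta_A,\eta_B)$ minimizes $\rho_\gamma(X-\xi_A-\xi_B)$ over $\mathcal V_A\times\mathcal V_B$ within $\varepsilon$. Decompose $X-\eta_A-\eta_B=W+Y+S$ as in Theorem 3.5 c), and take an independent event $G$ of probability $\lambda$. Then the contract*

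$$F=\eta_B+\lambda Y+\mathbf 1_GS,$$

*with the hedges $\eta_A$ and $\eta_B$, solves (9) within $2\varepsilon$.*

**Proof:**
Minimizing first over $F-\xi_B$ shows that (9) equals $\inf\rho_\gamma(X-\xi_A-\xi_B)$. Under the proposed contract, the two net positions are the shares (6). $\square$

### 5.2 Agents with different generators

From now on we work in the **law-invariant case**. Write $\le_{cx}$ for the convex order. We use two known facts.

- A convex risk measure is monotone for $\le_{cx}$. Indeed, if $Y'\le_{cx}Y$, Strassen's theorem lets us assume that $Y'=\mathbb E[Y|Y']$. Lemma 4.2 then makes $Y'$ a uniform limit of averages of copies of $Y$.
- If $Y=\sum_{i\le n}Y_i$ in $\mathcal X$, there are non-decreasing functions $f_i:\mathbb R\to\mathbb R$, summing to the identity, with $f_i(Y)\le_{cx}Y_i$. This is the comonotone improvement theorem (Landsberger and Meilijson (1994), Filipović and Svindland (2008)).

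**Proposition 5.2** *Let $\rho_A=\Lambda_1^{\Psi_A}$ and $\rho_B=\Lambda_1^{\Psi_B}$, with $\rho_A\square\rho_B(0)>-\infty$. The inf-convolution $\Psi$ of $\Psi_A$ and $\Psi_B$ on $\mathcal X\times\mathcal N$ is a generator, and $\rho_A\square\rho_B=\Lambda_1^\Psi$. For all $X$ and $\varepsilon>0$, some $\varepsilon$-optimal contract has the form*

$$F=f(Y)+\sum_kJ_k\mathbf 1_{\{\tau_k\le\pi(J_k)\}},\qquad X=Y+S(J),$$

*where $f$ is non-decreasing and 1-Lipschitz, and $\pi$ takes values in $[0,1]$.*

**Proof:**
Merging lists gives $\Lambda_1^\Psi\le\rho_A\square\rho_B$. Conversely, let $X=Y+S(J)$, $Y=Y_A+Y_B$ and $\nu_J=\nu_A+\nu_B$. By the two facts above, we may replace $(Y_A,Y_B)$ by $(Y-f(Y),f(Y))$ without increasing $\Psi_A(Y_A,\nu_A)+\Psi_B(Y_B,\nu_B)$. With $\pi=d\nu_B/d\nu_J$, the displayed contract costs at most this sum. Hence $\rho_A\square\rho_B(X)\le\Psi(Y,\nu_J)$, and in particular $\Psi>-\infty$. The other properties of a generator pass to the inf-convolution. $\square$

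### 5.3 Markets of many small agents

Generators also describe markets with no semigroup structure. For each $n$, let $\sigma_{n,1},\dots,\sigma_{n,n}$ be law-invariant risk measures with $\sigma_{n,i}(0)=0$. They need not be convex, regular or equal. The agents are *small* if

$$\min_i\sigma_{n,i}(X)\to\operatorname{ess\,sup}X\qquad\text{for every }X\in\mathcal X.$$

Entropic agents with uniformly vanishing tolerances are small, as are Value-at-Risk agents with uniformly vanishing levels.

An array of shares is *admissible for $X$* if $\sum_i|X_{n,i}|$ is uniformly bounded and $\sum_iX_{n,i}\to X$ in law. The markets *converge* to a risk measure $R$ if:

(L1) $R(X)\le\liminf_n\sum_i\sigma_{n,i}(X_{n,i})$ for every array admissible for $X$;

(L2) for all $X$ and $\varepsilon>0$, some such array has $\limsup_n\sum_i\sigma_{n,i}(X_{n,i})\le R(X)+\varepsilon$.

Condition (L1) also holds along subsequences, since missing rows can be filled by giving $X$ to one agent. The next result corresponds to Khintchine's theorem on triangular arrays.

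**Theorem 5.3** *If markets of small law-invariant agents converge to a regular risk measure $R$, then $R=\Lambda_1^\Psi$ for some generator $\Psi$.*

**Proof:**
Costs are now $c_{n,i}=\sigma_{n,i}(X_{n,i})$. Fix a free ultrafilter on the integers. Every diffuse array has a limit $(Y,J,c)$ along it, and finitely many such limits are attained along a common ordinary subsequence. Let $\mathcal K$ be the set of triples $(Y,\nu_J,c)$ obtained from all realizations of these limits. It contains $(0,0,0)$.

*Step 1: If $(Y,\nu_{J'},c)$ lies in the convex hull of $\mathcal K$, then $R(Y+S(J'))\le c$.*

Write the triple as $\sum_{l\le r}\lambda_l(Y^l,\nu_{J^l},c^l)$ with positive weights, and pass to a common subsequence. Split $J'$ into lists of intensities $\lambda_l\nu_{J^l}$. Proposition 4.3 gives variables $V^l_{m,j}$, $j\le m$, with the laws of $L_{\lambda_l/m}(Y^l,J^l)$. Their total $T_m$ converges boundedly in probability to $Y+S(J')$.

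Fix $m$. Send each agent independently to the block $(l,j)$ with probability $\lambda_l/m$, and give her the share that she has in array $l$. By Lemma 4.1 there are deterministic choices of blocks for which the total cost tends to $c$ and the total of block $(l,j)$ tends in law to $V^l_{m,j}$.

Replacing the shares in a block by a vector with the same law changes no cost. Do this so that the block total is coupled to $V^l_{m,j}$ by quantiles, and hence converges to it almost surely. There are only $rm$ blocks, so the resulting array is admissible for $T_m$. By (L1), $R(T_m)\le c$. Regularity completes the step.

*Step 2: The generator.* Put

$$\Psi(Y,\nu)=\inf\{c+\operatorname{ess\,sup}(Y-Y'):(Y',\nu,c)\in\operatorname{conv}\mathcal K\}.$$

This function is convex and $\Psi(0,0)\le0$. In $Y$ it is monotone, translation invariant and, by transfer, law invariant. Step 1 gives $\Psi(Y,\nu_J)\ge R(Y+S(J))$. Thus $\Psi$ is a generator and $R\le\Lambda^\Psi_1$.

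*Step 3: The reverse inequality.* Take an array as in (L2). Its negative costs have bounded sum. Otherwise, keeping only those shares and passing to a subsequence would contradict (L1). Hence $\sum_i|c_{n,i}|$ is bounded.

By smallness, we can choose $k=k_n\le n$ tending to infinity so slowly that, for large $n$,

$$\sigma_{n,i}(-k\mathbf 1_{A^c})\ge-k^{-2}\quad\text{for all }i,\text{ whenever }\mathbb P(A)=k^{-2}.$$

If $|V|\le k/2$ and $\mathbb P(V\ge z)\ge k^{-2}$, then $V\ge z-k\mathbf 1_{A^c}$ for such an event $A$. It follows that $\sigma_{n,i}(V)\ge z-k^{-2}$. For large $n$, therefore, $\mathbb P(X_{n,i}\ge c_{n,i}+2k^{-2})<k^{-2}$ for all $i$.

Trim with this $k_n$. With probability at least $1-1/k_n$, the sum $W_n$ of the removed shares exceeds the sum of the removed costs by at most $2/k_n$. Joint limits along the ultrafilter give

$$X=W+Y+S(J),\qquad W\le c_0,\qquad(Y,\nu_J,c)\in\mathcal K,\qquad c_0+c\le R(X)+\varepsilon.$$

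Hence $\Lambda_1^\Psi(X)\le\Psi(W+Y,\nu_J)\le R(X)+\varepsilon$. $\square$

## 6 Tameness and divisibility: some examples

### 6.1 Risk-averse agents

Risk measures that are monotone for $\le_{cx}$ need not be convex; see Mao and Wang (2020). For this class we obtain a converse to the dilation theorem of Barrieu and El Karoui, with neither regularity nor tameness assumed.

**Theorem 6.1** *Let $(\rho_\gamma)$ be a law-invariant semigroup with $\rho_\gamma(0)\le0$, whose members are monotone for $\le_{cx}$. Then it is regular and tame. Moreover, there are a convex risk measure $\rho$ and a subadditive risk measure $\rho_0$ such that $\rho_\gamma=\rho_0\square\big(\gamma\rho(\cdot/\gamma)\big)$ for all $\gamma$.*

**Proof:**
By Skorokhod's theorem, it suffices to check regularity for bounded almost sure convergence $X_n\to X$. Choose a finite $\sigma$-field $\mathcal G$ with $\|X-\mathbb E[X|\mathcal G]\|_\infty\le\varepsilon$. Since $\mathbb E[X_n|\mathcal G]\to\mathbb E[X|\mathcal G]$ uniformly,

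$$\rho_\gamma(X)\le\varepsilon+\lim\rho_\gamma(\mathbb E[X_n|\mathcal G])\le\varepsilon+\liminf\rho_\gamma(X_n).$$

By comonotone improvement and cash transfers, any shares can be replaced by $f_i(X)$ with $f_i$ non-decreasing and $f_i(0)=0$. Then $\sum_i|f_i(X)|=|X|$, which proves tameness.

Take $\Psi$ from (7), and let $\rho=\Psi(\cdot,0)$, so that $\rho(Z)=\sup_t\rho_t(tZ)/t$. Put $Z=(Y+S(J))/\gamma$. For $t\le\gamma$ and an independent event $G$ of probability $t/\gamma$, Jensen's inequality gives $tZ\le_{cx}tY/\gamma+\mathbf 1_GS(J)$. Hence $\rho_t(tZ)\le t\Psi(Y/\gamma,\nu_J/\gamma)$. By (4) this extends to all $t\in I$. So in (5) we can replace $(Y,J)$ by $(Y+S(J),0)$ at no cost. $\square$

### 6.2 Tail risk measures

Regulatory risk measures typically disregard the best outcomes (see Liu *et al.* (2022)). This property alone implies tameness.

**Theorem 6.2** *Let $(\rho_\gamma)$ be a law-invariant semigroup with $\rho_\gamma(0)\le0$. Suppose that there are $p\in(0,1)$ and $\gamma_0\in I$ such that*

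$$\rho_\gamma(X)=\rho_\gamma\big(X\vee\mathrm{VaR}_{1-p}(X)\big)\qquad\text{for all }X\text{ and all }\gamma\le\gamma_0. \tag{10}$$

*Then the semigroup is tame. If it is regular, it therefore has the form (5).*

**Proof:**
Fix an integer $N\ge4/p$. It suffices to treat $\gamma\le\gamma_0/N$. For larger $\gamma$, first share $X$ among a fixed number of equal agents of tolerance at most $\gamma_0/N$, and then subdivide each of them. We may also assume that $0\le X\le M$ and $\varepsilon\le1$.

*Step 1: Non-negative shares.* Let $X=\sum_{i\le n}X_i$ be $\varepsilon$-optimal. Put $q_i=\mathrm{VaR}_{1-p}(X_i)$ and $m=-\sum_iq_i$. Since $(X+m)^+\le\sum_i(X_i-q_i)^+$, there are $Z_i$ with

$$0\le Z_i\le(X_i-q_i)^+,\qquad\sum_iZ_i=(X+m)^+.$$

By (10) and monotonicity,

$$\sum_i\rho_{\gamma/n}(Z_i)\le m+\rho_\gamma(X)+\varepsilon\le m+M+1.$$

Add $X\wedge(-m)$, which is at most $-m$, to $Z_1$. This gives $\varepsilon$-optimal shares of $X$ with gross exposure at most $2M+2m^+$. It remains to bound $m$ from above.

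*Step 2: The bound.* Suppose that $m>0$, and fix an event $A$ of probability $p/2$. Since $\mathbb P(Z_i=0)\ge p$, each $Z_i$ has a copy that vanishes on $A$. Take $N$ such copies of every $Z_i$ and apply Lemma 4.2 with $\zeta=\mathbf 1_A$. On $A^c$, the resulting sum $\Sigma$ satisfies

$$\Sigma\ge\frac{Nm}{1-p/2}-(M+m)\ge(N+1)m-M.$$

Thus $\mathrm{VaR}_{1-p}(\Sigma)\ge(N+1)m-M$. By (10) and (4),

$$\rho_{\gamma_0}(0)+(N+1)m-M\le\rho_{\gamma_0}(\Sigma)\le N(m+M+1).$$

This bounds $m$ independently of $n$. $\square$

### 6.3 A semigroup that is not tame

For $0<\gamma<1/2$, let $D_\gamma$ be the set of integers $j$ such that $j\sqrt2$ is at distance less than $\gamma$ from an integer. Define

$$\rho_\gamma(X)=\inf\{\mathbb EZ:Z\in\mathcal X,\ Z\ge X,\ Z\in m+D_\gamma\text{ a.s. for some }m\in\mathbb R\}.$$

**Proposition 6.3** *This is a regular law-invariant semigroup with $\rho_\gamma(0)=0$. It is not tame, and so has no representation (5).*

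**Proof:**
Each $\rho_\gamma$ is a risk measure between the mean and the essential supremum. The density of $\mathbb Z\sqrt2$ modulo one gives $D_s+D_t=D_{s+t}$. Adding admissible variables $Z$, or splitting one value by value, proves the semigroup identity.

Let $X_n\to X$ boundedly in law. The set $D_\gamma$ has bounded gaps, so near-minimizers $Z_n\in m_n+D_\gamma$ can be taken uniformly bounded. Write $m_n=a_n+l_n$ with $a_n\in[0,1)$ and $l_n\in\mathbb Z$. Choose a subsequence that realizes $\liminf\rho_\gamma(X_n)$, along which $a_n$ converges, $(X_n,Z_n)$ converges in law, and $l_n+D_\gamma$ meets a large fixed interval in the same finite set. The limit of $Z_n$ is admissible for $X$. This proves regularity.

Distinct points of $D_t$ differ by a non-zero element of $D_{2t}$. Their minimal distance $\ell_t$ therefore tends to infinity as $t\downarrow0$. Let $|V|\le C$, let $Z$ be admissible for $\rho_t(V)$, and let $z\ge-C$ be its least value. If $\ell_t>2C$, then

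$$\mathbb EZ\ge z+\ell_t\mathbb P(V>z)\ge z+\frac{\ell_t}{2C}\mathbb E(V-z)^+\ge\mathrm{ES}_{2C/\ell_t}(V).$$

Expected Shortfall is subadditive. Shares of $X$ bounded by $C$ therefore cost at least $\mathrm{ES}_{2C/\ell_{\gamma/n}}(X)$, which tends to $\operatorname{ess\,sup}X$. For a non-constant $X\in\mathcal X$ with values in $D_\gamma$, however, $\rho_\gamma(X)=\mathbb EX<\operatorname{ess\,sup}X$. $\square$

### 6.4 Averages of quantiles

Let $\mu$ be a probability measure on $[0,1-p]$, where $0<p<1$, and put

$$\rho^\mu=\int\mathrm{VaR}_u\,\mu(du).$$

This distortion risk measure is regular, by Fatou's lemma and the lower semicontinuity of each $\mathrm{VaR}_u$. Recall that $\mu$ is *unimodal* if, apart from a possible atom at a point $u_0$, it has a density that is non-decreasing before $u_0$ and non-increasing after it.

**Theorem 6.4** *For $\mu$ as above, the following are equivalent.*

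*i) $\mu$ is unimodal.*

*ii) $\rho^\mu$ belongs to a tame regular law-invariant semigroup.*

*iii) $\rho^\mu=\Lambda_1^\Psi$ for some law-invariant generator $\Psi$.*

For example, the average of Value-at-Risk at two distinct levels belongs to no regular law-invariant semigroup satisfying (10). By Theorem 5.3, it is not a limit of markets of small agents in the sense of Subsection 5.3 either.

**Proof:**
*Step 1: i) ⇒ ii), with an explicit optimal contract.* The superlevel sets of the density, together with $\{u_0\}$, express $\mu$ as a mixture of uniform laws on nested intervals $[b_z,e_z]\subset[0,1-p]$ containing $u_0$. Let $w$ be the mixing measure, and set

$$\rho_\gamma=\int\mathrm{RVaR}_{\gamma b_z,\,e_z-b_z}\,w(dz),\qquad0<\gamma\le1.$$

Then $\rho_1=\rho^\mu$, and (1) gives $\rho_{s+t}\le\rho_s\square\rho_t$. The intervals $[\gamma b_z,e_z-(1-\gamma)b_z]$ are again nested, lie in $[0,1-p]$ and contain $\gamma u_0$. It is therefore enough to construct the shares (6) for total tolerance one.

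Write $X=q(U)$, where $q(u)=\mathrm{VaR}_u(X)$ and $U$ is uniform. Fold the levels at the mode by setting

$$r(u)=\sup\big(\{u_0\}\cup\{e_z:b_z>u\}\big)\ \text{ for }u<u_0,\qquad r(u)=u\ \text{ for }u\ge u_0.$$

Let $Y=q(r(U))$ and $S=X-Y\ge0$. Let $F=\lambda Y+\mathbf 1_GS$, with $G$ independent of $U$ and of probability $\lambda$.

On $G\cap\{U<u_0\}$, we have $F=q(U)-(1-\lambda)q(r(U))$. This is non-increasing in $U$ and at least $\lambda q(u_0)$. Elsewhere $F=\lambda Y\le\lambda q(u_0)$. In particular, $\mathrm{VaR}_{\lambda u_0}(F)\le\lambda\mathrm{VaR}_{u_0}(X)$.

Now fix one of the intervals $[b,e]$ with $b<e$. The largest values of $F$ occur on $G\cap\{U<b\}$, which has probability $\lambda b$. On $\{b\le U\le e\}$, nesting gives $r(U)\le e$, so $F\ge\lambda q(e)$. On the remaining event, $r(U)\ge e$ and $F=\lambda Y\le\lambda q(e)$. Hence

$$\mathrm{RVaR}_{\lambda b,e-b}(F)=\mathbb E[F\,|\,b\le U\le e]=\lambda\,\mathrm{RVaR}_{b,e-b}(X).$$

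Integrating gives $\rho_\lambda(F)\le\lambda\rho_1(X)$. This proves the semigroup identity, and Theorem 3.5 *c)* holds with $W=0$ and $\varepsilon=0$.

*Step 2: ii) ⇒ iii).* Write $\rho=\rho^\mu$. After rescaling the tolerance, Theorem 3.5 gives $\rho=\rho_0\square\Lambda_1^\Psi$. The risk measure

$$\kappa(W)=\sup_{V\in\mathcal X}\{\rho(V+W)-\rho(V)\}$$

is subadditive and positively homogeneous. Subadditivity of $\rho_0$ gives $\kappa\le\rho_0$. Therefore

$$\rho\le\kappa\square\rho\le\kappa\square\Lambda_1^\Psi\le\rho.$$

Absorb $\kappa$ into the generator as in Remark 3.6.

*Step 3: iii) ⇒ i), choice of a test position.* Suppose that $\mu$ is not unimodal. Weak limits of unimodal laws are unimodal (Dharmadhikari and Joag-Dev (1988), Chapter 1), so some histogram of $\mu$ with equal bins is not unimodal. It has three bins of which the middle one has strictly less mass than each of the other two.

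Cut these bins into many cells of equal length $s$. Choose the heaviest cell in each outer bin, and the lightest cell after the first three in the middle bin. For small $s$ we obtain levels $0\le u_1<u_2\le u_3$ with $u_2-u_1\ge5s$, $1-u_3\ge p\ge5s$ and $v<\min(a,b)$, where

$$a=\mu[u_1,u_1+s),\qquad v=\mu[u_2-s,u_2),\qquad b=\mu[u_3,u_3+s).$$

Choose $\delta\in(0,1/4)$ and then $\varepsilon$ such that

$$0<\varepsilon<\min\{(b-v)\delta,\ a\delta,\ a(1-2\delta)-v-\delta\}.$$

Let $X$ take values in $\{0,\delta,1,2\}$, with

$$\mathbb P(X>0)=u_3,\qquad\mathbb P(X>\delta)=u_2,\qquad\mathbb P(X>1)=u_1.$$

The events $A_0=\{X=0\}$ and $A_1=\{X=1\}$ each have probability at least $5s$. With $g(u)=\mu[0,u)$, every $X'\in\mathcal X$ satisfies

$$\rho(X')-\rho(X)=\int\big[g(\mathbb P(X'>x))-g(\mathbb P(X>x))\big]\,dx. \tag{11}$$

Since $g(1-s)=1$, the range $x<0$ contributes nothing if $\mathbb P(X'<0)\le s$.

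By *iii)* and convex-order monotonicity of $\Psi(\cdot,\nu)$, there is a decomposition $X=Y+S$, with $S=S(J)$, such that

$$\rho(Y'+S(J'))\le\rho(X)+\varepsilon\qquad\text{whenever }Y'\le_{cx}Y\text{ and }\nu_{J'}=\nu_J. \tag{12}$$

*Step 4: Three rearrangements.* For disjoint events $D,D'$ of probability $s$, *moving the claims* means deleting the list on $D$ and appending, on $D'$, an independent list with the law of $J$ given $D$. This preserves the intensity.

Suppose that $S>\delta$ on two such subsets of $A_0$, or that $S<-\delta$ on two of them. Moving the claims raises the position above $\delta$ on one set and makes it negative on the other. By (11), the risk increases by at least $b\delta$, contrary to (12). So $|S|>\delta$ on a part of $A_0$ of probability less than $4s$. There is thus $D_0\subset A_0$ of probability $s$ on which $|Y|\le\delta$.

Suppose next that $Y>2\delta$ on a set $D\subset A_1$ of probability $s$. Then $Y'=Y-\delta\mathbf 1_D+\delta\mathbf 1_{D_0}$ satisfies $Y'\le_{cx}Y$, because a convex function has non-decreasing increments. Replacing $Y$ by $Y'$ raises the risk by $(b-v)\delta$. If instead $Y<-2\delta$ on $D$, the opposite transfer also decreases $Y$ in the convex order and raises the risk by $a\delta$. Both contradict (12).

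Consequently $|Y|\le2\delta$, and so $|S-1|\le2\delta$, on two disjoint subsets of $A_1$ of probability $s$. Move the claims between them. The survival function rises by $s$ on $[1,2-2\delta)$, does not fall on $[1,\infty)$, and falls by at most $s$ elsewhere. By (11), the risk increases by at least $a(1-2\delta)-v-\delta$. This contradicts (12). $\square$

## 7 Comments

For tame regular semigroups, Theorem 3.5 shows what remains of Borch's theorem once convexity is removed. Relative risk tolerance still determines the contract, but it plays two roles. It is the proportion of $Y$ that an agent takes, and it is the probability that she takes all of $S$. Risk aversion removes the second role, and only dilated convex families and a subadditive factor are then left.

Barrieu and El Karoui (2005) observed that a regulator who assigns rules from one dilated family induces quota sharing. By Theorem 6.2, formula (5) lists all regular tail-based rules, in the sense of (10), that accept the zero position and are neutral to merging and splitting. Some of them lead entities to allot large claims by lottery rather than to pool them. Averaging two quantiles does not preserve this neutrality, while a unimodal average of tail quantiles does.

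The contracts of Theorem 3.5 are in general only $\varepsilon$-optimal. We have proved exact optimality when the bound on gross exposure is uniform in $\varepsilon$, and for the families constructed in Theorem 6.4. Theorem 5.3 is restricted to law-invariant agents. Semigroups that are not tame remain unclassified, and Proposition 6.3 shows that they can have an arithmetic structure which no generator describes.
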